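# Sharp large deviations for sums of weakly dependent random variables bounded from above

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent centered summands bounded from above, with moments of order larger than two, Fan, Grama and Liu approximated the tail of the sum by the product of Mills' ratio and the Chernoff bound. We replace independence by a decoupling inequality and ask only for finite variances. The relative error is controlled by a truncated Lyapunov ratio, provided that this ratio is below a small constant. The order of the error is optimal, but the numerical constants are not. The decoupling inequality holds for Markov chains with a minorization condition, for dependency graphs of bounded degree, and for doubly centered combinatorial sums. We also treat infinite variances, for stationary $\psi$-mixing sequences that satisfy the inequality and have a regularly varying left tail of index $-\alpha\in(-2,-1)$ and a non-degenerate limit law.

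## 1 Introduction

Consider real random variables $\xi_1,\dots,\xi_n$ with $\mathbf E\xi_i=0$ and $\xi_i\le1$. Write $S_n=\sum_{i=1}^n\xi_i$ and $\sigma^2=\mathbf ES_n^2$. The tail $\mathbf P(S_n>t)$ never exceeds the Chernoff bound
$$M_n(t)=\inf_{\lambda\ge0}\mathbf Ee^{\lambda(S_n-t)}.$$
The ratio of these two quantities has been studied since Cramér [7] and Bahadur and Ranga Rao [1]. For a Gaussian variable and $t=x\sigma$ it equals
$$\Theta(x)=\big(1-\Phi(x)\big)e^{x^2/2},$$
where $\Phi$ is the standard normal distribution function. Recall that
$$\frac1{\sqrt{2\pi}(1+x)}\le\Theta(x)\le\frac1{\sqrt\pi(1+x)},\qquad x\ge0.\tag{1}$$

For independent summands in $[-B_0,1]$, with $B_0\ge1$, Talagrand [26] bounded the ratio by $\Theta(x)+O(B_0/\sigma)$ for $x$ up to a small multiple of $\sigma/B_0$. Fan, Grama and Liu [11] turned this bound into an expansion and allowed an unbounded left tail. They assume independence and, for some $\delta\in(0,1]$,
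$$\max_i\mathbf E|\xi_i|^{2+\delta}\le B_0^{2+\delta},\qquad\sum_{i=1}^n\mathbf E\xi_i^2e^{\lambda\xi_i}\ge(1-B_0\lambda)\sigma^2\quad(\lambda\ge0).\tag{2}$$
(Their proof uses $\xi_i\le B_0$, so we keep $B_0\ge1$.) Their main theorem reads
$$\mathbf P(S_n>x\sigma)=\big(\Theta(x)+\theta e_x\big)M_n(x\sigma),\qquad0\le x<\frac{\sigma}{4B_0},\tag{3}$$
with $|\theta|\le1$. The term $e_x$ is explicit. Away from the right end of the range it has the order $B_0/\sigma+\sigma^{-2-\delta}\sum_i\mathbf E|\xi_i|^{2+\delta}$. For independent identically distributed (i.i.d.) summands they deduce that
$$\frac{\mathbf P(S_n>x\sigma)}{\Theta(x)M_n(x\sigma)}\to1\tag{4}$$
when $x=o(n^{\delta/2})$. Related expansions for independent summands are due to Sakhanenko [24], Fan, Grama and Liu [12] and Fan [10]. For i.i.d. summands, asymptotic formulas under weaker moment assumptions go back to Höglund [17] and Jain and Pruitt [18].

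Under dependence, the expansions known to us use cumulants or analytic perturbation near the origin, and so they restrict both tails. See Heinrich [16], Saulis and Statulevičius [25], Féray, Méliot and Nikeghbali [14], and Dolgopyat and Sarig [9]. Under two-sided exponential moment conditions, Frolov [15] and Liu and Zhang [22] compare combinatorial or locally dependent sums with the normal law in the zone $o(n^{1/6})$. Recent work on Cramér-type bounds under dependence includes [20, 21]. One-sided conditions appear for martingales in [13], where the comparison is again with the normal tail. For dependency graphs, Janisch [19] bounds the absolute error by truncated moments, with an explicit dependence on the degree.

We show that neither independence nor (2) is needed. Under the decoupling condition (W) of Section 2, with fixed constants, and assuming only finite variances, we prove that
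$$\mathbf P(S_n>x\sigma)=\Theta(x)\big(1+O(\varepsilon_x)\big)M_n(x\sigma)$$
as long as $\varepsilon_x$ is small, where
$$\varepsilon_x\asymp\frac{1+x}\sigma+\frac1{\sigma^2}\sum_{i=1}^n\mathbf E\,\xi_i^2\Big(1\wedge\frac{(1+x)|\xi_i|}\sigma\Big).$$
This contains (3), up to the numerical constants in the error and in the range, which we do not improve. If the $\xi_i^2$ are uniformly integrable and $\sigma^2$ grows at least linearly, it gives (4) in the whole zone $x=o(\sqrt n)$. No third cumulant need exist, and the Laplace transform may be infinite at every negative point. Under additional stationarity, mixing and regularity assumptions, we also find the factor that replaces $\Theta(x)$ when the variance is infinite.

As in [11, 26], the proof passes to Cramér's conjugate measure. The new step is an expansion of $\log\mathbf Ee^{zS_n}$ on a half-disc, obtained by inserting the values of the summands one dyadic scale at a time. Several other ideas are borrowed. Condition (W) is modelled on the ratio bounds in Dobrushin's inductive treatment of cluster expansions [8]. Deducing covariance bounds from the absence of complex zeros is familiar for spin systems; see [6]. The example of combinatorial sums rests on a theorem of Barvinok [2]. Vitali's theorem is used in Section 6 in the manner of Bryc [4]; see also Chaganty and Sethuraman [5].

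Section 2 states the results and Section 3 collects the tools. Sections 4, 5 and 6 prove Theorems 1, 2 and 3.

We write $a\wedge b=\min\{a,b\}$ and $\mathrm i=\sqrt{-1}$. The letter $\theta$ denotes numbers in $[-1,1]$. The positive constants $c$ and $C$ depend only on the constant $K$ in (W), and may change from line to line.

## 2 Main Results

From now on $\mathbf E\xi_i=0$ and $\xi_i\le1$ for all $i$. Hence $\mathbf E|\xi_i|\le2$. Let $\mathcal G_B$ be the set of Borel functions $g:(-\infty,1]\to\mathbf C$ such that
$$|g(y)|\le1+\frac1B\quad\text{and}\quad|g(y)-1|\le\frac{1+|y|}B\qquad\text{for all }y\le1.$$
The following condition takes the place of independence.

**(W)** There are $K\ge1$ and $B\ge6K$ such that, for every $k$, all $g_i\in\mathcal G_B$ and every bounded complex Borel function $r$,
$$\Big|\mathbf E\,r(\xi_k)\prod_{i\ne k}g_i(\xi_i)\Big|\le K\,\mathbf E|r(\xi_k)|\;\Big|\mathbf E\prod_{i\ne k}g_i(\xi_i)\Big|.$$

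Independent variables satisfy (W) with $K=1$ and $B=6$. When the variances are finite and $\sigma>0$, put
$$\omega(s)=Bs+\frac B{\sigma^2}\sum_{i=1}^n\mathbf E\,\xi_i^2\big(1\wedge Bs|\xi_i|\big),\qquad\varepsilon_x=\omega\Big(\frac{1+x}\sigma\Big).$$

**Theorem 1.** *Assume (W), $\mathbf E\xi_i^2<\infty$ for all $i$, and $\sigma>0$. There are $c,C>0$, depending only on $K$, such that for every $x\ge0$ with $\varepsilon_x<c$,*
$$\mathbf P(S_n>x\sigma)=\Theta(x)\big(1+\theta C\varepsilon_x\big)\inf_{\lambda\ge0}\mathbf Ee^{\lambda(S_n-x\sigma)}.\tag{5}$$

To compare this with (3), let the summands be independent and satisfy (2). Then $\sum_i\mathbf E\xi_i^2(1-e^{\lambda\xi_i})/\lambda\le B_0\sigma^2$. Letting $\lambda\downarrow0$, and using Fatou's lemma and $\xi_i\le1$, we find $\sum_i\mathbf E|\xi_i|^3\le(B_0+2)\sigma^2$. Thus (2) forces third moments to exist, and $\varepsilon_x\le CB_0(1+x)/\sigma$. By (1), Theorem 1 gives (3) with $e_x=CB_0/\sigma$ for $1+x\le c\sigma/B_0$.

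The inequality $1\wedge y\le y^\delta$ and the definition of $\varepsilon_x$ give the first corollary at once.

**Corollary 1.** *Let the rows of a triangular array satisfy (W) with fixed $K$ and $B$. Suppose that the squared summands are uniformly integrable and that $\liminf\sigma^2/n>0$. Then (4) holds for $0\le x=o(\sqrt n)$. If the absolute moments of order $2+\delta$ are bounded, $0<\delta\le1$, then in this zone*
$$\frac{\mathbf P(S_n>x\sigma)}{\Theta(x)M_n(x\sigma)}=1+O\bigg(\Big(\frac{1+x}{\sqrt n}\Big)^{\delta}\bigg).$$

The relative error stated in [11] for i.i.d. summands is $O((1+x)n^{-\delta/2})$. Theorem 1 also yields a two-sided comparison with the normal tail.

**Corollary 2.** *Under the assumptions of Theorem 1, for $x\ge0$ with $\varepsilon_x<c$,*
$$\Big|\log\frac{\mathbf P(S_n>x\sigma)}{1-\Phi(x)}\Big|\le C(1+x^2)\varepsilon_x.$$

The order of the error in (5) is attained already by independent summands.

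**Proposition 1.** *Let $0<\delta<1$. Let the $\xi_i$ be i.i.d., with a density proportional to $|y|^{-3-\delta}$ on $(-\infty,-1]$, and take $B=6$. If $x\to\infty$ and $x=o(\sqrt n)$, then*
$$1-\frac{\mathbf P(S_n>x\sigma)}{\Theta(x)M_n(x\sigma)}\asymp\Big(\frac x{\sqrt n}\Big)^\delta\asymp\varepsilon_x.$$

We now give three dependent models that satisfy (W). A graph on $\{1,\dots,n\}$ is a *dependency graph* if any two disjoint vertex sets with no edge between them index independent families.

**Theorem 2.** *Condition (W) holds in each of the following cases.*

*(a) Each $\xi_i$ is a function of $Y_i$, where $(Y_i)$ is a Markov chain, possibly inhomogeneous. There are an integer $m\ge1$ and $a\in(0,1]$ such that*
$$\mathbf P(Y_i\in A,\ Y_{i+m}\in A')\ge a\,\mathbf P(Y_i\in A)\,\mathbf P(Y_{i+m}\in A')\tag{6}$$
*for all $i\le n-m$ and all measurable $A,A'$. Here $K=8$ and $B=120m/a$.*

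*(b) The $\xi_i$ have a dependency graph whose degrees are all smaller than an integer $d$. Here $K=2d(6d^2)^d$ and $B=6dK$.*

*(c) We have $\xi_i=X_{i\pi(i)}$, where the $n\times n$ array $(X_{ij})$ has independent rows and $\pi$ is a uniform permutation independent of it. Moreover $X_{ij}\le1$, and all row and column sums of $(\mathbf EX_{ij})$ vanish. Here $K=25$ and $B=150$.*

In cases (a) and (c) the constants $c$ and $C$ of Theorem 1 are therefore absolute. In (a) the ratio $m/a$ may grow with $n$, and no upper bound on transition densities is required. In (a) and (b) large negative values may occur in clusters.

Condition (W) does not involve variances, and it remains useful when they are infinite. Recall that a sequence is *$\psi$-mixing* if there are numbers $\psi_j\to0$ such that
$$|\mathbf P(A\cap A')-\mathbf P(A)\mathbf P(A')|\le\psi_j\mathbf P(A)\mathbf P(A')$$
for every $k$, every event $A$ determined by $(\xi_i)_{i\le k}$, and every event $A'$ determined by $(\xi_i)_{i>k+j}$.

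**Theorem 3.** *Let $(\xi_i)_{i\ge1}$ be strictly stationary and $\psi$-mixing, and let (W) hold for every $n$ with the same $K$ and $B$. Suppose that $q(y)=\mathbf P(\xi_1<-y)$ is regularly varying with index $-\alpha$, where $1<\alpha<2$. Choose $a_n$ with $nq(a_n)\to1$, and suppose that $S_n/a_n$ has a non-degenerate limit law. If $t_n/a_n\to\infty$ and $t_n/n\to0$, then $I_n=-\log M_n(t_n)\to\infty$ and*
$$\mathbf P(S_n>t_n)=\frac{1+o(1)}{\sqrt{2\pi\alpha I_n}}\;\inf_{\lambda\ge0}\mathbf Ee^{\lambda(S_n-t_n)}.$$

By Theorem 2, both dependence assumptions hold for $m$-dependent sequences and for functions of stationary $\psi$-mixing Markov chains.

## 3 Auxiliary Results

Condition (W) is in force in this section. For $\lambda\ge0$ let $\Psi_n(\lambda)=\log\mathbf Ee^{\lambda S_n}$, and define the conjugate measure by $d\mathbf P_\lambda=e^{\lambda S_n-\Psi_n(\lambda)}d\mathbf P$. Put $\chi_\lambda(y)=e^{-\lambda y}\mathbf 1_{\{y>0\}}$. If $\lambda>0$ and $\Psi_n'(\lambda)=t$, convexity gives $M_n(t)=e^{\Psi_n(\lambda)-\lambda t}$. Hence
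$$\mathbf P(S_n>t)=M_n(t)\,\mathbf E_\lambda\chi_\lambda(S_n-t).\tag{7}$$

For an $n$-tuple $h=(h_i)$ of bounded complex Borel functions, write
$$S(h)=\sum_ih_i(\xi_i),\qquad\|h\|_1=\sum_i\mathbf E|h_i(\xi_i)|,\qquad\|h\|_\infty=\max_i\sup_{y\le1}|h_i(y)|.$$
Operations on tuples act coordinatewise. Covariances are bilinear, without complex conjugation. Let $Z(g)=\mathbf E\prod_ig_i(\xi_i)$.

**Lemma 1.** *The function $Z$ has no zero on $\mathcal G_B^n$. For $g\in\mathcal G_B^n$ and every bounded tuple $r$,*
$$\Big|\sum_k\mathbf E\,r_k(\xi_k)\prod_{i\ne k}g_i(\xi_i)\Big|\le2K\|r\|_1|Z(g)|.\tag{8}$$
*The branch $F=\log Z$ that is continuous in the uniform norm and vanishes at $g\equiv1$ satisfies*
$$|F(g)-F(\tilde g)|\le2K\|g-\tilde g\|_1,\qquad g,\tilde g\in\mathcal G_B^n.\tag{9}$$

**Proof.** Let $Z_k(g)$ be $Z(g)$ with $g_k$ replaced by $1$. Since $\mathbf E|g_k(\xi_k)-1|\le3/B\le1/(2K)$, condition (W) gives $|Z(g)-Z_k(g)|\le|Z_k(g)|/2$. So $|Z(g)|\ge|Z_k(g)|/2$. Together with (W), this proves (8). Replacing the factors by $1$ one after another gives $|Z(g)|\ge2^{-n}$.

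The branch $F$ exists because $\mathcal G_B^n$ is convex. By (8), its derivative along the segment from $g$ to $\tilde g$ has modulus at most $2K\|g-\tilde g\|_1$. This proves (9). ∎

For small $h$ we can improve this first-order bound to a third-order one.

**Lemma 2.** *For all bounded tuples $h$ and $r$,*
$$|\operatorname{Cov}(S(r),S(h))|\le8KB\|h\|_\infty\|r\|_1.\tag{10}$$
*If $\|h\|_\infty\le1/(4B)$, then $G(h)=F(e^h)-\mathbf ES(h)-\frac12\operatorname{Cov}(S(h),S(h))$ satisfies*
$$|G(h)|\le128KB^2\sum_i\mathbf E|h_i(\xi_i)|^3.\tag{11}$$

**Proof.** We may assume $h\ne0$. If $s\in\mathbf C$ and $|s|\le\rho:=1/(2B\|h\|_\infty)$, then $\|e^{sh}-1\|_\infty\le1/B$, so $e^{sh}\in\mathcal G_B^n$. The function
$$\phi(s)=\frac{\mathbf E\,S(r)e^{sS(h)}}{\mathbf E\,e^{sS(h)}}$$
is therefore holomorphic on this disc. By (8), applied to $e^{sh}$ and $re^{sh}$, it is bounded there by $4K\|r\|_1$. Also $\phi(0)=\mathbf ES(r)$ and $\phi'(0)=\operatorname{Cov}(S(r),S(h))$. Cauchy's inequality gives (10).

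If $\|h\|_\infty\le1/(4B)$, then $\rho\ge2$, and Cauchy's inequalities give
$$|\phi(1)-\phi(0)-\phi'(0)|\le4K\|r\|_1\sum_{j\ge2}\rho^{-j}\le32KB^2\|h\|_\infty^2\|r\|_1.\tag{12}$$
The left side is the modulus of the derivative of $G$ at $h$ in the direction $r$.

Let $b_j=2^{-j}/(4B)$ and $h^{(j)}=h\mathbf 1_{\{|h|\le b_j\}}$. Then $h^{(0)}=h$ and $G(h^{(j)})\to0$. On the segment from $h^{(j+1)}$ to $h^{(j)}$ the uniform norm is at most $b_j=2b_{j+1}$. So (12) yields
$$\begin{aligned}|G(h^{(j)})-G(h^{(j+1)})|&\le32KB^2b_j^2\,\|h^{(j)}-h^{(j+1)}\|_1\\&\le128KB^2\sum_i\mathbf E|h_i(\xi_i)|^3\mathbf 1_{\{b_{j+1}<|h_i(\xi_i)|\le b_j\}}.\end{aligned}$$
Summing over $j\ge0$ proves (11). ∎

The same dyadic argument controls the variance of the truncated sum $S^{(b)}=\sum_i\xi_i\mathbf 1_{\{|\xi_i|\le b\}}$.

**Lemma 3.** *For $b>0$,*
$$\operatorname{Var}S^{(b)}\le16KB\sum_i\mathbf E\xi_i^2\mathbf 1_{\{|\xi_i|\le b\}}.$$
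*If the variances are finite, then also*
$$|\sigma^2-\operatorname{Var}S^{(b)}|\le16KB\sum_i\mathbf E\xi_i^2\mathbf 1_{\{|\xi_i|>b\}}.$$

**Proof.** We have $S^{(2b)}+S^{(b)}=S(h)$ for a tuple with $\|h\|_\infty\le2b$. By (10),
$$\begin{aligned}|\operatorname{Var}S^{(2b)}-\operatorname{Var}S^{(b)}|&=|\operatorname{Cov}(S^{(2b)}-S^{(b)},\,S^{(2b)}+S^{(b)})|\\&\le16KB\sum_i\mathbf E\xi_i^2\mathbf 1_{\{b<|\xi_i|\le2b\}}.\end{aligned}$$
Replace $b$ by $2^jb$. The sum over $j<0$ gives the first claim. The sum over $j\ge0$ gives the second, because $S^{(2^jb)}\to S_n$ in $L^2$. ∎

We can now expand $\Psi_n$ on the half-disc
$$\Delta=\{z\in\mathbf C:\ \operatorname{Re}z\ge0,\ |z|\le1/(2B)\}.$$

**Lemma 4.** *The function $\Psi_n$ extends to a continuous logarithm of $\mathbf Ee^{zS_n}$ on $\Delta$, holomorphic in the interior. On $\Delta$,*
$$|\Psi_n(z)|\le40K\sum_i\mathbf E|z\xi_i|\big(1\wedge B|z\xi_i|\big).\tag{13}$$
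*If the variances are finite and $\sigma>0$, then $R(z)=\Psi_n(z)-\sigma^2z^2/2$ satisfies*
$$|R(z)|\le L\sigma^2|z|^2\omega(|z|),\qquad L=128K.\tag{14}$$

**Proof.** For $z\in\Delta$ and $y\le1$ we have $|e^{zy}|\le1+1/B$ and $|e^{zy}-1|\le2|zy|$. So the tuple $g_z$ with all coordinates equal to $y\mapsto e^{zy}$ lies in $\mathcal G_B^n$. By (9) and dominated convergence, $F(g_z)$ is continuous in $z$. It is a logarithm of $\mathbf Ee^{zS_n}$ and vanishes at $0$, so it is the required extension.

Let $z\ne0$ and $b=1/(4B|z|)$. Put
$$h_i(y)=zy\mathbf 1_{\{|y|\le b\}},\qquad U=\sum_i\mathbf E|z\xi_i|\mathbf 1_{\{|\xi_i|>b\}}.$$
Then $\|g_z-e^h\|_1\le2U$. Since the $\xi_i$ are centered, $|\mathbf ES(h)|\le U$. By (9) and (11),
$$\Big|\Psi_n(z)-\frac{z^2}2\operatorname{Var}S^{(b)}\Big|\le5KU+128KB^2\sum_i\mathbf E|z\xi_i|^3\mathbf 1_{\{|\xi_i|\le b\}}.$$
Note that $|\xi_i|\le b$ if and only if $B|z\xi_i|\le1/4$. The first bound of Lemma 3 now gives (13). The second bound, together with $U\le4B|z|^2\sum_i\mathbf E\xi_i^2\mathbf 1_{\{|\xi_i|>b\}}$, gives
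$$|R(z)|\le KB|z|^2\sum_i\mathbf E\,\xi_i^2\Big(28\cdot\mathbf 1_{\{|\xi_i|>b\}}+128B|z\xi_i|\mathbf 1_{\{|\xi_i|\le b\}}\Big).$$
This implies (14). ∎

The next lemma is a form of Esseen's smoothing inequality, adapted to the function $\chi_\lambda$.

**Lemma 5.** *Let $W_1,W_2$ be real random variables with characteristic functions $\varphi_1,\varphi_2$. For all $\lambda,T>0$,*
$$|\mathbf E\chi_\lambda(W_1)-\mathbf E\chi_\lambda(W_2)|\le\frac1{2\pi}\int_{-T}^T\frac{|\varphi_1(t)-\varphi_2(t)|}{|\lambda+\mathrm it|}\,dt+\frac{C_0}T\int_{-T}^T\big(|\varphi_1|+|\varphi_2|\big)\,dt,$$
*where $C_0$ is an absolute constant.*

**Proof.** Let $V$ be independent of $W_1,W_2$, with density proportional to $y^{-4}\sin^4(y/4)$. Then $\mathbf E|V|<\infty$, and its characteristic function $\varphi_V$ vanishes outside $[-1,1]$. Fourier inversion gives
$$\mathbf E\chi_\lambda(W_j+V/T)=\frac1{2\pi}\int_{-T}^T\frac{\varphi_j(t)\varphi_V(t/T)}{\lambda+\mathrm it}\,dt.$$
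Let $Q_j=\sup_y\mathbf P(y\le W_j\le y+1/T)$. The function $\chi_\lambda$ has total variation $2$, so
$$|\mathbf E\chi_\lambda(W_j+V/T)-\mathbf E\chi_\lambda(W_j)|\le2(1+\mathbf E|V|)Q_j.$$
It remains to apply Esseen's concentration inequality $Q_j\le2T^{-1}\int_{-T}^T|\varphi_j|\,dt$; see [23, Chapter 1]. ∎

The function $\omega$ is continuous, concave and strictly increasing from $0$ to $\infty$. In particular $\omega(s)/s$ is non-increasing. Put $c_0=1/(1000L)$ and define $\tau$ by $\omega(\tau)=c_0$. Then $\tau\le c_0/B<1/(2B)$. The preceding lemmas lead to an expansion in terms of the conjugate variance.

**Theorem 4.** *Under the assumptions of Theorem 1, let $x>0$ and $\varepsilon_x\le c_0/4$. Then $(1+x)/\sigma\le\tau/4$, and there is $\bar\lambda\in(0,\tau/2)$ with $\Psi_n'(\bar\lambda)=x\sigma$. With $\bar\sigma^2=\Psi_n''(\bar\lambda)$, we have*
$$|\log(\bar\lambda\sigma/x)|+|\log(\bar\sigma/\sigma)|\le C\varepsilon_x\tag{15}$$
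*and*
$$\Big|\frac{\mathbf P(S_n>x\sigma)}{M_n(x\sigma)}-\Theta(\bar\lambda\bar\sigma)\Big|\le C\Big(\frac{\varepsilon_x}{(1+x)^2}+\frac1{\sigma\tau}\Big).\tag{16}$$

**Proof.** Put $s=(1+x)/\sigma$. Since $\omega(\tau/4)\ge c_0/4$, we have $s\le\tau/4$.

Let $0<\lambda\le\tau/2$. The disc $|z-\lambda|\le\lambda$ lies in $\Delta$, and on it $|R|\le8L\sigma^2\lambda^2\omega(\lambda)$ by (14). Cauchy's inequalities give
$$|R^{(j)}(\lambda)|\le8L\,j!\,\sigma^2\lambda^{2-j}\omega(\lambda),\qquad j\ge1.\tag{17}$$
In particular,
$$\Big|\frac{\Psi_n'(\lambda)}{\lambda\sigma^2}-1\Big|\le8L\omega(\lambda)\le0.008,\qquad\Big|\frac{\Psi_n''(\lambda)}{\sigma^2}-1\Big|\le16L\omega(\lambda)\le0.016.\tag{18}$$
Thus $\Psi_n'(0+)=0$ and $\Psi_n'(\tau/2)>x\sigma$, so $\bar\lambda$ exists. By (18), $0.99\le\bar\lambda\sigma/x\le1.01$. Hence $\omega(\bar\lambda)\le2\varepsilon_x$, and (15) follows from (18).

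Now write $\lambda=\bar\lambda$ and let $|t|\le\tau/2$. Under $\mathbf P_\lambda$, the characteristic function of $S_n-x\sigma$ is $\varphi(t)=\exp\{-\bar\sigma^2t^2/2+D(t)\}$, where
$$D(t)=R(\lambda+\mathrm it)-R(\lambda)-\mathrm itR'(\lambda)+\tfrac12t^2R''(\lambda).$$
If $|t|\le\lambda/2$, the Taylor series and (17) give $|D(t)|\le16L\sigma^2|t|^3\omega(\lambda)/\lambda$. If $|t|>\lambda/2$, we bound the four terms separately by (14) and (17), and get
$$|D(t)|\le(5+4+16+8)L\sigma^2t^2\omega(\lambda+|t|).$$
In both cases,
$$|D(t)|\le100L\sigma^2|t|^3\,\frac{\omega(\lambda+|t|)}{\lambda+|t|}\le\frac{\sigma^2t^2}{10}.$$
With (18), this yields
$$|\varphi(t)|\le e^{-\sigma^2t^2/3},\qquad|\varphi(t)-e^{-\bar\sigma^2t^2/2}|\le|D(t)|e^{-\sigma^2t^2/3}.$$

Apply Lemma 5 with $T=\tau/2$ to $S_n-x\sigma$ under $\mathbf P_\lambda$ and to a centered normal variable $W_2$ of variance $\bar\sigma^2$. We have $\mathbf E\chi_\lambda(W_2)=\Theta(\lambda\bar\sigma)$. The second term in Lemma 5 is at most $C/(\sigma\tau)$.

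For the first term, put $v=\sigma|t|$. Then $\lambda+|t|\ge s(1\wedge v)/2$. Since $\omega(y)/y^2$ decreases and $\omega$ increases,
$$\frac{\omega(\lambda+|t|)}{(\lambda+|t|)^2}\le\frac{4\varepsilon_x}{s^2(1\wedge v)^2}.$$
Also $|\lambda+\mathrm it|\ge(\lambda+|t|)/2$. So the first term is at most
$$\frac{C\varepsilon_x}{\sigma^2s^2}\int_0^\infty\frac{v^3e^{-v^2/3}}{(1\wedge v)^2}\,dv\le\frac{C\varepsilon_x}{(1+x)^2}.$$
By (7), this proves (16). ∎

## 4 Proof of Theorem 1

It remains to replace $\bar\lambda\bar\sigma$ by $x$ in Theorem 4.

**Proof of Theorem 1.** Let $x>0$ and $\varepsilon_x<c_0/4$. Since $\omega(s)/s$ is non-increasing and $(1+x)/\sigma\le\tau$, we have
$$\frac{1+x}{\sigma\tau}\le\frac{\varepsilon_x}{c_0}.$$
By (1), the right side of (16) is therefore at most $C\varepsilon_x\Theta(x)$. Next, the formula
$$\sqrt{2\pi}\,\Theta(y)=\int_0^\infty e^{-yu-u^2/2}\,du=\frac1y\int_0^\infty e^{-u-u^2/(2y^2)}\,du$$
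shows that $\Theta(y)$ decreases and $y\Theta(y)$ increases. So $\Theta(\bar\lambda\bar\sigma)/\Theta(x)$ lies between $1$ and $x/(\bar\lambda\bar\sigma)$. By (15) it equals $1+\theta C\varepsilon_x$. This proves (5) for $x>0$.

For $x=0$, let $x\downarrow0$ in (5). The tail is right-continuous, $\varepsilon_x$ is continuous, and $M_n(x\sigma)\to1=M_n(0)$ because $\bar\lambda\to0$. ∎

**Proof of Corollary 2.** Decrease $c$ so that $C\varepsilon_x\le1/2$ in (5). For $x>0$,
$$\log M_n(x\sigma)+\frac{x^2}2=R(\bar\lambda)+\frac{(\bar\lambda\sigma-x)^2}2.$$
By (14) and (15), this has modulus at most $Cx^2\varepsilon_x$. At $x=0$ the left side vanishes. Since $\Theta(x)e^{-x^2/2}=1-\Phi(x)$, the claim follows from (5). ∎

**Proof of Proposition 1.** Here $\omega$, $\tau$ and $\Psi_n/\sigma^2$ do not depend on $n$, and $\omega(s)\asymp s^\delta$ as $s\to0$. Hence $\varepsilon_x\asymp(x/\sqrt n)^\delta\asymp\bar\lambda^\delta$. As $\lambda\downarrow0$,
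$$\int_1^\infty y^{-1-\delta}(1-e^{-\lambda y})\,dy\sim\lambda^\delta\int_0^\infty y^{-1-\delta}(1-e^{-y})\,dy.$$
So $\mathbf E\xi_1^2(1-e^{\lambda\xi_1})\sim\beta\lambda^\delta\,\mathbf E\xi_1^2$ for some $\beta>0$. Moreover $\mathbf Ee^{\lambda\xi_1}=1+O(\lambda^2)$ and $\mathbf E\xi_1e^{\lambda\xi_1}=O(\lambda)$. It follows that
$$\frac{\Psi_n''(\lambda)}{\sigma^2}=1-(\beta+o(1))\lambda^\delta,\qquad\frac{\Psi_n'(\lambda)}{\lambda\sigma^2}=1-\frac{\beta+o(1)}{1+\delta}\lambda^\delta.$$
Therefore
$$\log\frac{\bar\lambda\bar\sigma}x\sim\beta'\bar\lambda^\delta,\qquad\beta'=\beta\Big(\frac1{1+\delta}-\frac12\Big)>0.$$
Since $y\Theta'(y)/\Theta(y)\to-1$ as $y\to\infty$, we get $1-\Theta(\bar\lambda\bar\sigma)/\Theta(x)\sim\beta'\bar\lambda^\delta$. Finally, the right side of (16), divided by $\Theta(x)$, is $O(\varepsilon_x/x+x/\sqrt n)=o(\bar\lambda^\delta)$. ∎

## 5 Proof of Theorem 2

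Fix functions $g_i\in\mathcal G_B$ and a bounded function $r$. In parts (a) and (b) we write $g_i$ for $g_i(\xi_i)$ and $r$ for $r(\xi_k)$. Recall that $\mathbf E|g_i-1|\le3/B$.

**Proof of (a).** For $i>n$ let $Y_i$ be constant and $g_i=1$. Then (6) holds for all $i$. By (6), the operator
$$u\mapsto\mathbf E[u(Y_{k+m})\mid Y_k]-a\,\mathbf Eu(Y_{k+m})$$
is positive. It maps $1$ to $1-a$ and multiplies expectations by $1-a$. So its norm is at most $1-a$ both on $L^\infty$ and on $L^1$.

Let $Z_k^+=\mathbf E\prod_{i>k}g_i$. We show by downward induction on $k$ that $Z_k^+\ne0$ and that $v_k^+=\mathbf E[\prod_{i>k}g_i\mid Y_k]/Z_k^+$ satisfies
$$|v_k^+|\le2\ \text{ a.s.},\qquad\mathbf E|v_k^+-1|\le\tfrac14.\tag{19}$$
This is clear for $k\ge n$.

For the induction step, put $\eta=m/B=a/120$, $v=v_{k+m}^+$ and $H=g_{k+1}\cdots g_{k+m}$. Then $|H|\le1+2\eta$. Telescoping the product gives $\mathbf E|H-1|\le3\eta(1+2\eta)\le4\eta$. Since $\mathbf Ev=1$, the number $\beta=\mathbf EHv$ satisfies $|\beta-1|\le8\eta$. By the Markov property,
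$$Z_k^+=\beta Z_{k+m}^+\ne0,\qquad v_k^+=\beta^{-1}\mathbf E[Hv\mid Y_k].$$
The $L^\infty$ bound on the operator and $\mathbf E|v|\le5/4$ give
$$|v_k^+|\le\frac{1+2\eta}{1-8\eta}\Big(\frac54a+2(1-a)\Big)\le(1+11\eta)\Big(2-\frac34a\Big)\le2.$$
Next, $v_k^+-1=\mathbf E[v-1\mid Y_k]+\beta^{-1}\mathbf E[(H-\beta)v\mid Y_k]$. The $L^1$ bound gives
$$\mathbf E|v_k^+-1|\le\frac{1-a}4+\frac{24\eta}{1-8\eta}\le\frac14.$$
This proves (19).

The reversed chain also satisfies (6). So the same conclusions hold for the quantities $Z_k^-$ and $v_k^-$ built from $\prod_{i<k}g_i$. The past and the future are independent given $Y_k$, whence
$$\mathbf E\,r\prod_{i\ne k}g_i=Z_k^-Z_k^+\,\mathbf E\,rv_k^-v_k^+.$$
Now $|\mathbf E\,rv_k^-v_k^+|\le4\mathbf E|r|$, while $|\mathbf Ev_k^-v_k^+-1|=|\mathbf Ev_k^-(v_k^+-1)|\le1/2$. Comparing with the case $r=1$ gives (W) with $K=8$. ∎

**Proof of (b).** Put $f_i=g_i-1$ and $\gamma=3/B=1/(2dK)$. Then $|f_i|\le3$ and $\mathbf E|f_i|\le\gamma$. For a vertex set $V$ let $Z_V=\mathbf E\prod_{i\in V}g_i$. We prove by induction on $|V|$ that
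$$\Big|\mathbf E\,r\prod_{i\in V}g_i\Big|\le K\,\mathbf E|r|\,|Z_V|\tag{20}$$
for all $k\notin V$ and all bounded $r=r(\xi_k)$. The case $V=\emptyset$ is clear.

Expand $\prod_{i\in V}(1+f_i)$ as a sum over subsets $U\subset V$. Group the terms according to the connected component $J$ of $k$ in $U\cup\{k\}$. Let $N(J)$ consist of $J$ and its neighbours. By the definition of a dependency graph,
$$\mathbf E\,r\prod_{i\in V}g_i=\sum_J\Big(\mathbf E\,r\prod_{i\in J\setminus\{k\}}f_i\Big)Z_{V\setminus N(J)},$$
where $J$ runs over the connected sets with $k\in J\subset V\cup\{k\}$. We need three estimates for the sets with $|J|=l$.

First, if $U$ is a proper subset of $V$ and $j\in V\setminus U$, the induction hypothesis gives $|Z_{U\cup\{j\}}|\ge(1-K\gamma)|Z_U|$. Since $|N(J)|\le dl$ and $(1-K\gamma)^d\ge1/2$, we get $|Z_{V\setminus N(J)}|\le2^l|Z_V|$.

Second, a greedy choice starting from $k$ finds $\lceil l/d\rceil$ pairwise non-adjacent vertices in $J$. The corresponding variables are independent, so
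$$\mathbf E\Big|r\prod_{i\in J\setminus\{k\}}f_i\Big|\le3^l\gamma^{\lceil l/d\rceil-1}\mathbf E|r|.$$

Third, there are at most $d^{2l}$ such sets $J$. Indeed, each is the range of a walk of length $2(l-1)$ from $k$ around a spanning tree.

Put $A=(6d^2)^d$, so that $K=2dA$ and $\gamma A\le1/2$. Then
$$\sum_{l\ge1}(6d^2)^l\gamma^{\lceil l/d\rceil-1}\le d\sum_{j\ge1}A^j\gamma^{j-1}\le2dA=K.$$
This proves (20), and hence (W). ∎

**Proof of (c).** We use the following result of Barvinok [2, Theorem 1.5]. Let $\alpha_0=0.278\ldots$ solve $\alpha_0e^{1+\alpha_0}=1$. If $(z_{ij})$ is a complex $n\times n$ matrix and all row and column sums of $(|1-z_{ij}|)$ are at most $\alpha_0n/4$, then the permanent of $(z_{ij})$ is not zero.

Let $s\in\mathbf C$ satisfy $|s|\,\mathbf E|r(\xi_k)|\le1/25$. Put $z_{ij}=\mathbf Eg_i(X_{ij})$ for $i\ne k$, and $z_{kj}=1+s\,\mathbf Er(X_{kj})$. Since $|X_{ij}|\le2-X_{ij}$, all row and column sums of $(\mathbf E|X_{ij}|)$ are at most $2n$. Hence those of $(|1-z_{ij}|)$ are at most
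$$\frac{3n}{150}+\frac n{25}=0.06\,n<\frac{\alpha_0n}4.$$
Therefore
$$\mathbf E\prod_{i\ne k}g_i(\xi_i)+s\,\mathbf E\,r(\xi_k)\prod_{i\ne k}g_i(\xi_i)=\frac{\operatorname{per}(z_{ij})}{n!}\ne0.$$
The left side is affine in $s$ and has no zero for the stated values of $s$. This gives (W) with $K=25$. ∎

## 6 Proof of Theorem 3

We first determine the size of $\Psi_n$ on the real axis. The facts on regular variation used below are in [3, Chapter 1]. Implied constants in this section may depend on the law of the sequence.

**Lemma 6.** *Under the assumptions of Theorem 3, there is $\kappa>0$ such that $\Psi_n(s_n)\sim\kappa nq(1/s_n)$ for every positive sequence $s_n\to0$ with $nq(1/s_n)\to\infty$.*

**Proof.** By Jensen's inequality, (13) and Karamata's theorem,
$$0\le\Psi_l(s)=O\big(l\,q(1/s)\big)\tag{21}$$
uniformly in $l\ge1$ and small $s>0$. So $\mathbf Ee^{wS_k/a_k}$ is bounded in $k$ for each $w>0$. Let $Y$ have the limit law of $S_k/a_k$. By uniform integrability,
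$$\Psi_k(w_k/a_k)\to\log\mathbf Ee^{wY}\qquad\text{whenever }w_k\to w>0.$$
The limit is a non-negative strictly convex function of $w$ that vanishes at $0$. Hence $\kappa=\log\mathbf Ee^Y>0$.

Next we show that $\Psi_n$ is nearly additive in $n$. Delete the summands with indices in $(k,k+j]$ from $S_{k+l}$ and from $S_{k+l}-S_k$. For small $s$, inequality (9) shows that each deleted summand changes the logarithm of the Laplace transform at $s$ by at most $8Ks$. By mixing and stationarity,
$$|\Psi_{k+l}(s)-\Psi_k(s)-\Psi_l(s)|\le16Kjs+|\log(1-\psi_j)|$$
whenever $\psi_j<1$. So the left side tends to $0$ as $s\to0$, uniformly in $k$ and $l$.

Take $k=\lfloor1/q(1/s_n)\rfloor$. Then $k\to\infty$, $s_na_k\to1$ and $n/k\to\infty$. Cut $\{1,\dots,n\}$ into blocks of length $k$, and use (21) for the remainder. This gives
$$\Psi_n(s_n)=\lfloor n/k\rfloor(\kappa+o(1))+O(1),$$
as required. ∎

**Proof of Theorem 3.** The function $p(s)=\kappa q(1/s)/s$ is regularly varying at $0$ with index $\alpha-1>0$. Since $t_n/n\to0$, there are $s_n\to0$ with $\alpha np(s_n)\sim t_n$. As $np(1/a_n)\sim\kappa a_n=o(t_n)$, we have $s_na_n\to\infty$. Hence
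$$N_n:=\kappa nq(1/s_n)\sim s_nt_n/\alpha\to\infty.$$
Put $\Lambda_n(w)=\Psi_n(ws_n)/N_n$. By Lemma 6, $\Lambda_n(w)\to w^\alpha$ for every real $w>0$.

We extend this convergence to complex $w$. By Lemma 4, $\Lambda_n$ is holomorphic near any given compact subset of $\{\operatorname{Re}w>0\}$ once $n$ is large. We have $\operatorname{Re}\Lambda_n(w)\le\Lambda_n(\operatorname{Re}w)$, and $\Lambda_n$ increases on the positive axis. So the real parts are locally uniformly bounded from above. The Borel–Carathéodory inequality, applied on discs with real centres, shows that the $\Lambda_n$ are locally uniformly bounded. By Vitali's theorem, $\Lambda_n(w)\to w^\alpha$ locally uniformly in the half-plane, together with all derivatives.

Since $s_nt_n/N_n\to\alpha$, there are $w_n\to1$ such that $\lambda_n=w_ns_n$ solves $\Psi_n'(\lambda_n)=t_n$. Moreover,
$$I_n=\lambda_nt_n-\Psi_n(\lambda_n)\sim(\alpha-1)N_n,\qquad u_n^2:=\lambda_n^2\Psi_n''(\lambda_n)\sim\alpha(\alpha-1)N_n\sim\alpha I_n.$$
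Under $\mathbf P_{\lambda_n}$, the variable $W_n=\lambda_n(S_n-t_n)$ has the characteristic function
$$\varphi_n(v)=\exp\Big\{N_n\big[\Lambda_n(w_n+\mathrm ivw_n)-\Lambda_n(w_n)-\mathrm ivw_n\Lambda_n'(w_n)\big]\Big\}.$$

Fix $T>0$. For $|v|\le T$ the exponent equals $-u_n^2v^2/2+O(N_n|v|^3)$. Its real part, divided by $N_n$, converges uniformly to $\operatorname{Re}(1+\mathrm iv)^\alpha-1$. This limit is negative for $v\ne0$, because it is even, vanishes at $0$, and has derivative $-\alpha\operatorname{Im}(1+\mathrm iv)^{\alpha-1}<0$ for $v>0$. Using the expansion near $0$ and the uniform limit elsewhere, we find $c_T>0$ with
$$|\varphi_n(v)|\le e^{-c_Tu_n^2v^2}\qquad\text{for }|v|\le T\text{ and large }n.$$
Substitute $v=y/u_n$. Dominated convergence gives
$$u_n\int_{-T}^T\big|\varphi_n(v)-e^{-u_n^2v^2/2}\big|\,dv\to0.$$
Lemma 5 with $\lambda=1$ now shows that
$$\limsup_{n\to\infty}\,u_n\big|\mathbf E_{\lambda_n}\chi_1(W_n)-\Theta(u_n)\big|\le\frac{2\sqrt{2\pi}\,C_0}T.$$
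Let $T\to\infty$ and use $u_n\Theta(u_n)\to1/\sqrt{2\pi}$. We obtain $\mathbf E_{\lambda_n}\chi_1(W_n)\sim(2\pi\alpha I_n)^{-1/2}$. By (7), this is the assertion. ∎
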